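\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\renewcommand{\abstractname}{Summary}
\def\Pc{{\rm Pc}}
\def\Tr{{\rm Tr}}
\def\X{\mathcal{X}}
\def\A{\mathcal{A}}
\def\N{\mathcal{N}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sC{\mathsf{C}}
\def\sD{\mathsf{D}}
\def\sR{\mathsf{R}}
\def\Cs{C_{\rm sum}}

\title{Strong Converse Exponents for Distributed Compression with Quantum Side Information and for Quantum Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decay of the correct decoding probability outside the achievable region, for memoryless systems with finite alphabets, finite dimensions and any fixed number of senders. For distributed compression of classical sources with quantum side information, we determine the exact exponent at all rates by a single-letter formula. The formula also gives the exact exponent at all rates for group-covariant classical-quantum multiple access channels (MACs) and for entanglement-assisted Weyl-covariant quantum MACs. We then drop covariance. For every MAC with quantum inputs, in which each sender shares entanglement with the receiver but not with the other senders, we prove an exponential strong converse at the sum capacity. At a small distance $\Delta$ above it, the exponent is at least of order $\Delta^2/\log^2(1/\Delta)$. For classical-quantum MACs we obtain exponential decay everywhere outside the capacity region, with an exponent at least of order $\Delta^2$ near the boundary.
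\end{abstract}

\section{Introduction}\label{sec:1}
Outside the capacity region of a memoryless multiple access channel (MAC), the error probability tends to one. Dueck \cite{Dueck} and Ahlswede \cite{Ahl} proved this for classical channels, and Ahlswede and Cai \cite{AC} for classical-quantum channels. Kubo and Nagaoka \cite{KN15} singled out two further problems: a general formula for the classical-quantum capacity region, and exponential convergence in the strong converse region. They have recently solved the first \cite{KN26}. This paper concerns the second, together with the finer question of the exact exponent.

We work in three settings with $K$ senders. Alphabets and Hilbert spaces are finite, logarithms are natural, and $\X=\X_1\times\dots\times\X_K$. For $S\subset\{1,\dots,K\}$ we write $x_S=(x_k)_{k\in S}$, $M_S=\prod_{k\in S}M_k$ and $R_S=\sum_{k\in S}R_k$. We also put $M=\prod_kM_k$.

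\begin{itemize}
\item Setting 1 (distributed compression)\\
A source is a family $\rho=(\rho_x)_{x\in\X}$ of positive semidefinite operators on a $d$-dimensional system $\sB$, with total trace one. Encoder $k$ maps $x_k\in\X_k^n$ to $f_k(x_k)\in\{1,\dots,M_k\}$. On receiving $m$, the decoder measures $\sB^n$ with a POVM $\{Y^m_x\}_x$. The correct decoding probability is
\begin{equation}
\Pc=\sum_{x\in\X^n}\Tr\big[(\rho^{\otimes n})_x\,Y^{f(x)}_x\big].
\end{equation}
Its maximum subject to $M_k\le e^{nR_k}$ is denoted by $P_n(R)$.

\item Setting 2 (classical-quantum MAC)\\
A channel assigns a state $W_x$ on $\sB$ to each $x\in\X$, and tensor products of these to sequences. The messages $m_k\in\{1,\dots,M_k\}$ are uniform and independent. Sender $k$ may share a state with the receiver, whose part is $\sD_k$; the $K$ shared states are independent. Her encoder is described by operators $\eta_k(x_k|m_k)\ge0$ on $\sD_k$, $x_k\in\X_k^n$, whose sum over $x_k$ is a state $\eta_k$ independent of $m_k$. For a decoding POVM $\{Y_m\}$,
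\begin{equation}
\Pc=\frac1M\sum_{m,x}\Tr\Big[\Big(\bigotimes_k\eta_k(x_k|m_k)\otimes W_x\Big)Y_m\Big].
\end{equation}
Unassisted stochastic encoders are the case $\dim\sD_k=1$.

\item Setting 3 (entanglement-assisted quantum MAC)\\
A channel $\N$ maps $\sA=\sA_1\otimes\dots\otimes\sA_K$ to $\sB$. Messages and assistance are as in Setting 2. Encoding $m_k$ produces a state $\xi_k^{m_k}$ on $\sD_k\sA_k^n$, whose marginal $\eta_k$ on $\sD_k$ is independent of $m_k$, and
\begin{equation}
\Pc=\frac1M\sum_m\Tr\Big[\N^{\otimes n}\Big(\bigotimes_k\xi_k^{m_k}\Big)Y_m\Big].
\end{equation}
\end{itemize}

In Setting 1 the exact exponent is known in two cases. Oohama and Han \cite{OH} found it for two classical sources. Cheng, Hanson, Datta and Hsieh \cite{CHDH} found it for one source with quantum side information:
\begin{equation}\label{eq:chdh}
\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big(\widetilde H^\uparrow_\alpha(X|\sB)-R\big),
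\end{equation}
where $\widetilde H^\uparrow_\alpha$ is the optimized sandwiched conditional R\'enyi entropy. With several senders, one state must be compared with several noncommuting alternatives at once. The inequality of Kubo and Nagaoka \cite{KN15} does this additively. For $K=2$, a POVM $\{Y_x\}$, a state $\sigma$, operators $0\le\sigma_{x_1},\sigma_{x_2}\le\sigma$ and numbers $\alpha_i\ge0$, it reads
\begin{equation}\label{eq:kn}
\sum_x\Tr[\rho_xY_x]\le\sum_i\alpha_i+\sum_x\Tr\big(\rho_x-\alpha_1\sigma_{x_2}-\alpha_2\sigma_{x_1}-\alpha_3\sigma\big)_+ .
\end{equation}
We replace the sum of alternatives by an ordered product of their powers. The resulting bound tensorizes, and it turns out to be exponentially tight.

For classical MACs with two senders, exponential decay can be extracted from the wringing arguments of Dueck \cite{Dueck} and Kosut \cite{Kosut}, and we claim no novelty there. For quantum inputs and one sender, exponential strong converses are due to Gupta and Wilde \cite{GW} with entanglement assistance, and to Cheng and Tomamichel \cite{CT} and Beigi and Tomamichel \cite{BT} without it. Applied to a MAC, these results merge the senders, so they give decay only above the capacity with full cooperation. In Setting 3 the true sum capacity is
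\begin{equation}\label{eq:cs}
\Cs=\max_{\pi=\pi_1\otimes\dots\otimes\pi_K}I(\pi),\qquad I(\pi)=H(\pi)+H(\N(\pi))-H(\N^c(\pi)),
\end{equation}
where $\N^c$ is a complementary channel and $H$ is the von Neumann entropy. This is due to Hsieh, Devetak and Winter \cite{HDW} for $K=2$; see \cite{Shi} for achievability with general $K$. We know of no earlier strong converse at this threshold.

Section \ref{sec:2} proves the multiplicative counterpart of \eqref{eq:kn}. Section \ref{sec:3} shows that it gives the exact exponent in Setting 1 (Theorem \ref{theo:2}), and Section \ref{sec:4} transfers this to covariant MACs. Section \ref{sec:5} proves an exponential strong converse outside the whole capacity region in Setting 2 (Theorem \ref{theo:3}). Section \ref{sec:6} proves one at $\Cs$ in Setting 3 (Theorem \ref{theo:4}), by an induction that uses no wringing. Section \ref{sec:7} lists what remains open.

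\section{A fundamental inequality on the correct decoding probability}\label{sec:2}
For $0\le j\le K$, let $\A_j$ be the algebra of families of operators on $\sB$ indexed by $x_{>j}=(x_{j+1},\dots,x_K)$, with trace $\Tr_jY=\sum_{x_{>j}}\Tr\,Y_{x_{>j}}$. A \emph{state} of $\A_j$ is an element $\sigma\ge0$ with $\Tr_j\sigma=1$. We regard an element of $\A_j$ also as a family on $\X$ that does not depend on $x_1,\dots,x_j$, so that $\A_0\supset\A_1\supset\dots\supset\A_K$. The \emph{marginal} of $Y\in\A_0$ on $\A_j$ is $Y^{[j]}=\sum_{x_1,\dots,x_j}Y_x$. It satisfies $\Tr_0[YZ]=\Tr_j[Y^{[j]}Z]$ for $Z\in\A_j$. Schatten norms $\|\cdot\|_p$ refer to $\Tr_0$ unless stated otherwise.

\begin{dfn}
Call $\mu\in(0,1)^K$ \emph{regular} if its coordinates are distinct. Given such a $\mu$, relabel the senders so that $\mu_1>\dots>\mu_K$, and put
\[
\lambda_0=1-\mu_1,\qquad \lambda_j=\mu_j-\mu_{j+1}\quad(1\le j\le K),\qquad\mu_{K+1}=0.
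\]
For states $\sigma_j$ of $\A_j$, let
\begin{equation}
J(\sigma)=\sigma_K^{\lambda_K/2}\cdots\sigma_1^{\lambda_1/2},\qquad
\Sigma(\sigma)=J(\sigma)\,\sigma_0^{\lambda_0}\,J(\sigma)^* .
\end{equation}
For positive semidefinite $\rho\in\A_0$, define
\begin{equation}
N_\mu(\rho)=\min\{c\ge0\mid \rho\le c\,\Sigma(\sigma)\text{ for some }\sigma_0,\dots,\sigma_K\}.
\end{equation}
\end{dfn}

The minimum exists by compactness. Clearly $N_\mu$ is monotone in $\rho$, and $N_\mu(\rho^{\otimes n})\le N_\mu(\rho)^n$. Factorizations of this kind come from Pisier's vector-valued Schatten norms \cite{Pisier}, which were used in information theory in \cite{DJKR,FKRV}. We need only the following interpolation estimate.

\begin{lem}\label{lem:1}
Let $F:\mathbb C^K\to\A_0$ be entire, and bounded when ${\rm Re}\,z$ lies in the simplex with vertices $0,e_1,\dots,e_K$. Suppose that $\|F(z)\|_\infty\le1$ for ${\rm Re}\,z=0$, and that $\|F(z)\|_2^2\le b_j$ for ${\rm Re}\,z=e_j$. Then
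\[
\|F(\lambda_1,\dots,\lambda_K)\|_{2/\mu_1}^2\le\prod_{j=1}^Kb_j^{\lambda_j}.
\]
\end{lem}
\begin{proof}
Stein's theorem for Schatten norms \cite{Beigi} states that a bounded analytic matrix function $f$ on the strip $0\le{\rm Re}\,\zeta\le1$ satisfies
\[
\|f(t)\|_p\le\sup_y\|f(iy)\|_{p_0}^{1-t}\,\sup_y\|f(1+iy)\|_{p_1}^t,\qquad \frac1p=\frac{1-t}{p_0}+\frac t{p_1}.
\]
Applying it to $f(\zeta)=F(u+iv+\zeta(u'-u))$ shows that $u\mapsto\sup_v\log\|F(u+iv)\|_{2/(u_1+\dots+u_K)}$ is convex on the simplex. The point $(\lambda_1,\dots,\lambda_K)$ has barycentric weights $\lambda_0,\dots,\lambda_K$, and its coordinates sum to $\mu_1$.
\end{proof}

\begin{theo}\label{theo:1}
Let $L_1,\dots,L_K>0$, and let $T=(T_x)_{x\in\X}$ satisfy $0\le T_x\le I$ and
\begin{equation}\label{eq:T}
\sum_{x_S}T_x\le\Big(\prod_{k\in S}L_k\Big)I\qquad\text{for all }S\text{ and }x_{S^c}.
\end{equation}
Then, for every positive semidefinite $\rho\in\A_0$ and every regular $\mu$,
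\begin{equation}
\sum_x\Tr[\rho_xT_x]\le N_\mu(\rho)\prod_kL_k^{\mu_k}.
\end{equation}
\end{theo}
\begin{proof}
It suffices to prove $\Tr_0[\Sigma(\sigma)T]\le\prod_kL_k^{\mu_k}$, and by continuity we may take all $\sigma_j$ invertible. Since $\|\sigma_0^{\lambda_0/2}\|_{2/\lambda_0}=1$, H\"older's inequality gives
\[
\Tr_0[\Sigma(\sigma)T]=\|T^{1/2}J(\sigma)\sigma_0^{\lambda_0/2}\|_2^2\le\|T^{1/2}J(\sigma)\|_{2/\mu_1}^2 .
\]
Take $F(z)=T^{1/2}\sigma_K^{z_K/2}\cdots\sigma_1^{z_1/2}$. It is a contraction for ${\rm Re}\,z=0$. For ${\rm Re}\,z=e_j$, the factors to the right of $\sigma_j^{z_j/2}$ are unitary, and those between it and $T^{1/2}$ form a unitary $U\in\A_j$. Hence
\[
\|F(z)\|_2^2=\Tr_j[T^{[j]}U\sigma_jU^*]\le L_1\cdots L_j .
\]
Lemma \ref{lem:1} gives the bound $\prod_j(L_1\cdots L_j)^{\lambda_j}=\prod_kL_k^{\mu_k}$.
\end{proof}

\section{Application of Theorem \ref{theo:1} to Setting 1}\label{sec:3}
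For $R\in\mathbb R^K$, define
\begin{equation}\label{eq:E}
E_\rho(R)=\sup_{\mu\ \rm regular}\{-\log N_\mu(\rho)-\mu\cdot R\}.
\end{equation}
This expression involves one copy of the source and no auxiliary system.

\begin{theo}\label{theo:2}
In Setting 1, for every source $\rho$ and every $R\in[0,\infty)^K$, we have $P_n(R)\le e^{-nE_\rho(R)}$ for all $n$, and
\begin{equation}
\lim_{n\to\infty}-\frac1n\log P_n(R)=E_\rho(R).
\end{equation}
\end{theo}

For $K=1$ we have $N_\mu(\rho)=\inf_{\sigma}\|\sigma^{-\mu/2}\rho\sigma^{-\mu/2}\|_{1/(1-\mu)}$ over invertible states $\sigma$ on $\sB$, so \eqref{eq:E} reduces to \eqref{eq:chdh}. The proof of the theorem uses two lemmas.

\subsection{A canonical factorization}
The optimal $\sigma_0,\dots,\sigma_K$ can be taken to be the marginals of one state. That state plays the part of the tilted distribution in the classical theory.

\begin{lem}\label{lem:2}
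If $\rho>0$, there is a state $\tau>0$ of $\A_0$ such that $\rho=N_\mu(\rho)\,\Sigma(\tau^{[0]},\dots,\tau^{[K]})$.
\end{lem}
\begin{proof}
In this proof, norms of elements of $\A_j$ are computed with $\Tr_j$. Consider factorizations
\[
\rho=(A_K\cdots A_0)(A_K\cdots A_0)^*,\qquad A_j\in\A_j,
\]
with cost $\prod_j\|A_j\|_{2/\lambda_j}^2$. All $A_j$ are invertible. They can be made positive at the same cost: write $A_K=|A_K^*|U$, absorb $U$ into $A_{K-1}$, and continue, discarding the last unitary. For positive $A_j$, let $\tau_j$ be the normalization of $A_j^{2/\lambda_j}$. Then $\rho$ equals the cost times $\Sigma(\tau_0,\dots,\tau_K)$. So every cost is at least $N_\mu(\rho)$.

Conversely, let $\rho\le N_\mu(\rho)\Sigma(\sigma)$. All $\sigma_j$ are then invertible. Put $A_j=\sigma_j^{\lambda_j/2}$ for $j\ge1$, and $A_0^2=J(\sigma)^{-1}\rho\,(J(\sigma)^*)^{-1}\le N_\mu(\rho)\sigma_0^{\lambda_0}$. This factorization has cost at most $N_\mu(\rho)$, so it is optimal.

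For $j\ge1$ and Hermitian $Y\in\A_j$, replace $A_j$ by $A_je^{tY}$ and $A_{j-1}$ by $e^{-tY}A_{j-1}$. The result is again a factorization. The logarithmic derivative of its cost at $t=0$ is $2\Tr_j[\tau_jY]-2\Tr_{j-1}[\tau_{j-1}Y]$, and must vanish. Hence $\tau_j$ is the marginal of $\tau_{j-1}$.
\end{proof}

\subsection{Universal conditional probabilities}
We use a universal permutation-invariant state, as in \cite{Hay,HT}. Fix a regular $\mu$ and the corresponding labelling. Let $\nu$ be the normalized Lebesgue measure on the states of $\A_0$, and put
\[
\omega_j=\int(\tau^{[j]})^{\otimes n}\,d\nu(\tau),\qquad v_n=e\,(n+1)^{|\X|d^2}.
\]
Fix a state $\tau$. The states $(n\tau+\sigma)/(n+1)$, as $\sigma$ varies, have $\nu$-measure at least $(n+1)^{-|\X|d^2}$, and their $n$th tensor powers dominate $\tau^{\otimes n}/e$. Hence
\begin{equation}\label{eq:univ}
\tau^{\otimes n}\le v_n\,\omega_0 .
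\end{equation}
The measure $\nu$ is invariant under conjugation by unitaries. So $\omega_j$ commutes with $(e^{itY})^{\otimes n}$ for Hermitian $Y\in\A_j$. By analytic continuation in $t$ and by continuity, it commutes with $Z^{\otimes n}$ for every positive semidefinite $Z\in\A_j$. In particular, $\omega_0,\dots,\omega_K$ commute with one another.

Define $Q_k=\omega_{k-1}\omega_k^{-1}$. These are commuting positive elements, $Q_k$ depends only on $x_k,\dots,x_K$, and
\begin{equation}\label{eq:Q}
\sum_{x_k\in\X_k^n}(Q_k)_x=I,\qquad e^{-O(n)}I\le Q_k\le I .
\end{equation}
The lower bound follows from $Q_k\ge\omega_{k-1}\ge\omega_0$ and \eqref{eq:univ} with $\tau$ maximally mixed.

\begin{lem}\label{lem:3}
For every positive semidefinite $\rho\in\A_0$,
\begin{equation}\label{eq:low}
\Tr_0\Big[\rho^{\otimes n}\prod_kQ_k^{\mu_k}\Big]\ge\frac{N_\mu(\rho)^n}{v_n}.
\end{equation}
\end{lem}
\begin{proof}
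We may assume $\rho>0$. The general case follows by applying the bound to $\rho+\epsilon I$, using monotonicity of $N_\mu$, and letting $\epsilon\downarrow0$.

Take $\tau$ from Lemma \ref{lem:2}. Write $\tau_j=(\tau^{[j]})^{\otimes n}$, $J=J(\tau_0,\dots,\tau_K)$ and $\Omega=J(\omega_0,\dots,\omega_K)$. Then
\[
\rho^{\otimes n}=N_\mu(\rho)^nJ\tau_0^{\lambda_0}J^*,\qquad \prod_kQ_k^{\mu_k}=\omega_0^{\mu_1}\Omega^{-2}.
\]
The operator $\omega_0$ commutes with $J$, $\Omega$ and $\tau_0$. By \eqref{eq:univ}, the left side of \eqref{eq:low} is therefore at least
\[
N_\mu(\rho)^n\,v_n^{-\mu_1}\,\|\Omega^{-1}J\tau_0^{1/2}\|_2^2 .
\]
We show that the last norm is at least one. H\"older's inequality gives
\[
1=\Tr_0\big[\tau_0^{\lambda_0/2}\,(\tau_0^{\mu_1/2}J^{-1}\Omega)\,(\Omega^{-1}J\tau_0^{1/2})\big]
\le\|\tau_0^{\mu_1/2}J^{-1}\Omega\|_{2/\mu_1}\,\|\Omega^{-1}J\tau_0^{1/2}\|_2 .
\]
To bound the first factor, apply Lemma \ref{lem:1} to
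\[
F(z)=\tau_0^{(z_1+\dots+z_K)/2}\,\tau_1^{-z_1/2}\cdots\tau_K^{-z_K/2}\,\omega_K^{z_K/2}\cdots\omega_1^{z_1/2}.
\]
This is unitary for ${\rm Re}\,z=0$. For ${\rm Re}\,z=e_j$,
\[
\|F(z)\|_2^2=\Tr_0\big[U^*\tau_0U\;\tau_j^{-1/2}V\omega_jV^*\tau_j^{-1/2}\big].
\]
Here $V\in\A_j^{\otimes n}$ is unitary, and $U=U_1\cdots U_{j-1}$, where $U_i$ is an imaginary power of $\tau_i$. The marginal of $U_1^*\tau_0U_1$ at level $1$ is $U_1^*\tau_1U_1=\tau_1$. Repeating this shows that the marginal of $U^*\tau_0U$ at level $j$ is $\tau_j$. Thus $\|F(z)\|_2^2=\Tr_j\,\omega_j=1$, and the first factor is at most one.
\end{proof}

\subsection{Proof of Theorem \ref{theo:2}}
\emph{Converse.} For any code, $T_x=Y_x^{f(x)}$ satisfies \eqref{eq:T} with $L_k=M_k$. Indeed, for fixed $x_{S^c}$, the sum over $x_S$ consists of elements of at most $M_S$ POVMs. Theorem \ref{theo:1}, applied to $\rho^{\otimes n}$, gives $P_n(R)\le e^{-nE_\rho(R)}$.

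\emph{Convexity.} Concatenating codes gives
\[
P_{n+n'}\Big(\frac{nR+n'R'}{n+n'}\Big)\ge P_n(R)P_{n'}(R').
\]
By Fekete's lemma, $\hat E(R)=\lim_n-\frac1n\log P_n(R)$ exists and equals the infimum over $n$. It lies between $0$ and $\log|\X|$, and it is convex for rational weights.

Keeping a uniformly random subset of $M_k$ out of $M_k'$ bins for each encoder retains, on average, a fraction $\prod_kM_k/M_k'$ of the correct decoding probability. Hence $0\le\hat E(R)-\hat E(R')\le\sum_k(R_k'-R_k)$ whenever $R\le R'$. So $\hat E$ is continuous and convex, and its subgradients at interior points lie in $[-1,0]^K$. It follows that
\begin{equation}\label{eq:dual}
\hat E(R)=\max_{\mu\in[0,1]^K}\{g(\mu)-\mu\cdot R\},\qquad g(\mu):=\inf_{h\in[0,\infty)^K}\{\hat E(h)+\mu\cdot h\}.
\end{equation}
The infimum can be restricted to $h_k\le\log|\X_k|$, so $g$ is continuous. The converse gives $g(\mu)\ge-\log N_\mu(\rho)$ for regular $\mu$. Since regular points are dense, it remains to prove the opposite inequality.

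\emph{Direct part.} Fix a regular $\mu$. For an integer $l\ge0$, let $\Pi_{k,l}$ be the spectral projection of $Q_k$ for the interval $(e^{-l-1},e^{-l}]$. By \eqref{eq:Q}, only $l=O(n)$ occur, and
\[
\sum_{x_k}(\Pi_{k,l})_x\le e^{l+1}I .
\]
Also $\prod_kQ_k^{\mu_k}\le\sum_{\ell}e^{-\mu\cdot\ell}\prod_k\Pi_{k,\ell_k}$, where $\ell=(\ell_1,\dots,\ell_K)$. By Lemma \ref{lem:3}, some $\ell$ satisfies
\begin{equation}\label{eq:mass}
\Tr_0\Big[\rho^{\otimes n}\prod_k\Pi_k\Big]\ge n^{-O(1)}e^{\mu\cdot\ell}N_\mu(\rho)^n,\qquad\Pi_k:=\Pi_{k,\ell_k}.
\end{equation}

We turn these projections into a code by matrix concentration, as Oufkir and Berta \cite{OB} did for one sender. Let $M_k=\lfloor e^{\ell_k}\r floor$ and choose $f_k$ uniformly at random. The matrix Chernoff bound \cite{Tropp} says that independent matrices $0\le Z_i\le I$ on $\sB^n$ with $\sum_i\mathbb EZ_i\le aI$ satisfy
\[
\Pr\Big\{\Big\|\sum_iZ_i\Big\|_\infty\ge t\Big\}\le d^ne^{(e-1)a-t}.
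\]
Use it with $a=2e$, and take a union bound over the $e^{O(n)}$ choices of $k$, $m_k$ and $x_{>k}$. We obtain encoders and a number $t=O(n)$ such that
\begin{equation}\label{eq:bins}
\sum_{x_k:\,f_k(x_k)=m_k}(\Pi_k)_x\le tI\qquad\text{for all }k,\ m_k,\ x_{>k}.
\end{equation}

Put $Y_x^m=t^{-K}\prod_k(\Pi_k)_x$ if $f(x)=m$, and $Y^m_x=0$ otherwise. The projection $\prod_{i>k}\Pi_i$ commutes with $\Pi_k$ and does not depend on $x_k$. Summing successively over $x_1,\dots,x_K$ and using \eqref{eq:bins} therefore gives $\sum_xY_x^m\le I$. Complete this family to a POVM. By \eqref{eq:mass},
\[
g(\mu)\le-\frac1n\log P_n(\ell/n)+\frac{\mu\cdot\ell}n\le-\log N_\mu(\rho)+O\Big(\frac{\log n}n\Big).
\]
Letting $n\to\infty$ finishes the proof. \qed

\section{Corollaries of Theorem \ref{theo:2} in Settings 2 and 3}\label{sec:4}
For a MAC and $R\in[0,\infty)^K$, the \emph{strong converse exponent} is $\lim_n-\frac1n\log\sup\Pc$, where the supremum is over codes with $M_k\ge e^{nR_k}$.

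We first record a standard reduction (cf.\ \cite{MW}). Given a code in Setting 2, put
\[
p_k(x_k)=\frac1{M_k}\sum_{m_k}\Tr\,\eta_k(x_k|m_k),\qquad
\Lambda_x=\frac1M\sum_m\Tr_{\sD}\Big[Y_m\bigotimes_k\eta_k(x_k|m_k)\Big],
\]
and $p=\prod_kp_k$. Then $\Lambda_x\ge0$. Since $\sum_{x_k}\eta_k(x_k|m_k)=\eta_k$ and $\sum_{m_S}Y_m\le I$, we have
\begin{equation}\label{eq:Lam}
\Pc=\sum_x\Tr[W_x\Lambda_x],\qquad\sum_{x_S}\Lambda_x\le\frac{p(x_{S^c})}{M_S}I
\end{equation}
for all $S$, including the empty set.

Call $W$ \emph{group-covariant} if each $\X_k$ is a group and there are unitaries $V_a$ such that $W_{ax}=V_aW_xV_a^*$ for all $a,x\in\X$.

\begin{cor}\label{cor:1}
The strong converse exponent of a group-covariant $W$, with or without entanglement assistance, equals $E_\rho(r)$, where $\rho_x=W_x/|\X|$ and $r_k=\log|\X_k|-R_k$.
\end{cor}
\begin{proof}
Given a code, put $T_x=\sum_{a\in\X^n}V_a^*\Lambda_{ax}V_a$. By \eqref{eq:Lam}, we have $T_x\le I$, condition \eqref{eq:T} holds with $L_k=|\X_k|^n/M_k$, and $\Pc=\Tr_0[\rho^{\otimes n}T]$. Theorem \ref{theo:1} gives $\Pc\le e^{-nE_\rho(r)}$.

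For the direct part, take an optimal source code at the rates $r_k^+=\max\{r_k,0\}$. Cut the bins of encoder $k$ into pieces of size at most $M_k=\lceil e^{nR_k}\rceil$. At most $2e^{nr_k^+}$ pieces are needed. Each $K$-tuple of pieces, padded arbitrarily, is an unassisted channel code that inherits a decoder. Averaging over tuples yields one with
\[
\Pc\ge4^{-K}P_n(r^+)\prod_ke^{n(r_k-r_k^+)} .
\]
The exponent is thus at most $E_\rho(r^+)+\sum_k(r_k^+-r_k)$. This equals $E_\rho(r)$: the function $g$ in \eqref{eq:dual} is nondecreasing, so both maximizations allow $\mu_k=1$ whenever $r_k\le0$.
\end{proof}

For $a=(a_1,\dots,a_K)$, let $U_a$ be the tensor product of the Weyl (generalized Pauli) operators $U_{a_k}$ on $\sA_k$. Call $\N$ \emph{Weyl-covariant} if $\N(U_a\cdot U_a^*)=V_a\N(\cdot)V_a^*$ for some unitaries $V_a$. Clifford circuits with Pauli noise are examples.

\begin{cor}\label{cor:2}
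In Setting 3, the strong converse exponent of a Weyl-covariant $\N$ is given by Corollary \ref{cor:1} for $W_a=({\rm id}\otimes\N)(U_a\phi U_a^*)$, where $\phi$ is the maximally entangled state on $\sA'\sA$.
\end{cor}
\begin{proof}
The channel $W$ is group-covariant, and $\N$ simulates it with entanglement assistance. For the reverse simulation, the senders teleport their joint input $\xi$ to the receiver without corrections. The receiver then holds $U_a^*\xi U_a$, where sender $k$ knows $a_k$. The senders feed $a$ into $W$. The receiver makes Bell measurements on $U_a^*\xi U_a$ and $\sA'$, with outcome $b$. This leaves $\N(U_aU_bU_a^*\xi U_aU_b^*U_a^*)=V_b\N(\xi)V_b^*$, and he undoes $V_b$. So the two channels have the same optimal assisted performance.
\end{proof}

\section{A lower bound on the error probability for general classical-quantum MACs}\label{sec:5}
For an arbitrary $W$ in Setting 2, define
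\begin{equation}
\Delta(R)=\inf\ \max_{S\ne\emptyset}\{R_S-I(X_S;\sB|X_{S^c}U)\}.
\end{equation}
The infimum is over finite $U$ and inputs $X_1,\dots,X_K$ that are conditionally independent given $U$. By Winter's theorem \cite{Winter}, $\Delta(R)>0$ exactly when $R$ lies outside the capacity region.

\begin{theo}\label{theo:3}
In Setting 2, every code with $M_k\ge e^{nR_k}$ and $\Delta=\Delta(R)>0$ satisfies
\begin{equation}
\Pc\le\exp\Big(-\frac{n\,\Delta\min\{\Delta,1\}}{24|\X|}\Big).
\end{equation}
\end{theo}

The constant does not depend on the output dimension. The order $\Delta^2$ cannot be improved in general, as one binary symmetric channel already shows \cite{DK}.

Here and in the next section, $0<s\le1/8$ and $\alpha=1/(1-s)$. The sandwiched R\'enyi divergence is given by $e^{s\widetilde D_\alpha(X\|Y)}=\|Y^{-s/2}XY^{-s/2}\|_\alpha$. This norm does not increase when a channel is applied to both $X\ge0$ and $Y\ge0$ \cite{Beigi}. In particular,
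\begin{equation}\label{eq:dp}
\Tr[XT]\le(\Tr[YT])^s\,\|Y^{-s/2}XY^{-s/2}\|_\alpha\qquad(0\le T\le I).
\end{equation}
Negative powers are taken on the support of $Y$, which is assumed to contain that of $X$.

\begin{proof}
We use the extremal product set of Kosut \cite{Kosut}. With the notation of \eqref{eq:Lam}, let $a(x)=\Tr[W_x\Lambda_x]$, and assume $\Pc>0$. Among the sets $B=B_1\times\dots\times B_K$ with $B_k\subset\X_k^n$ and $p(B)>0$, choose one that maximizes $a(B)/p(B)^{1-s}$. Let $P_i$ and $Q_i$ be the laws of the $i$th letter under $p(\cdot|B)$ and under $a(\cdot)/a(B)$ on $B$. Each $P_i$ is a product distribution on $\X$. Fixing the $i$th letter preserves the product form of $B$, so maximality gives
\begin{equation}\label{eq:wr}
\Pc\le\frac{a(B)}{p(B)^{1-s}},\qquad Q_i(y)\le P_i(y)^{1-s}.
\end{equation}

Fix $S$. Put $\sigma_{i,y}=\sum_{y_S'}P_i(y_S')W_{y_S',y_{S^c}}$ and $\delta_i(y)=\widetilde D_\alpha(W_y\|\sigma_{i,y})\ge0$. For a sequence $x$ with letters $x(i)$, put
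\[
b(x)=\Tr\Big[\Lambda_x\bigotimes_i\sigma_{i,x(i)}\Big],\qquad\delta(x)=\sum_i\delta_i(x(i)).
\]
By \eqref{eq:Lam}, $\sum_xb(x)\le1/M_S$. For $x\in B$ with $p(x)>0$, inequality \eqref{eq:dp} with $T=\Lambda_x/p(x)$ gives $a(x)e^{-s\delta(x)}\le p(x)^{1-s}b(x)^s$. Sum over these $x$, using Jensen's inequality on the left and H\"older's on the right. With \eqref{eq:wr}, this yields
\begin{equation}\label{eq:cq}
\log\Pc\le-s\log M_S+s\sum_i\sum_{y:\,P_i(y)>0}P_i(y)^{1-s}\delta_i(y).
\end{equation}

Fix $i$ and $y$, and write $P_i(y)=e^{-l}$, $\sigma=\sigma_{i,y}$ and $D=D(W_y\|\sigma)$. Since $W_y\le e^l\sigma$, we have $D\le l$. Let $(w_u,|u\rangle)$ and $(q_v,|v\rangle)$ be the eigenpairs of $W_y$ and $\sigma$. Following \cite{NS}, let $Z$ take the value $\log(w_u/q_v)$ with probability $w_u|\langle u|v\rangle|^2$. Then
\[
\mathbb EZ=D,\qquad\mathbb Ee^Z=\Tr[W_y^2\sigma^{-1}]\le e^l,\qquad\mathbb Ee^{-Z}\le1 .
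\]
Hence $\mathbb Ee^{|Z|/2}\le2e^{l/2}$. Put $\theta=\alpha-1\le8s/7\le1/7$, and note that $z^2e^{|z|/7}\le4.25\,e^{|z|/2}$. The sandwiched divergence is at most the Petz divergence, by the Araki--Lieb--Thirring inequality. Therefore
\[
\delta_i(y)\le\frac1\theta\log\mathbb Ee^{\theta Z}\le D+\frac\theta2\,\mathbb E\big[Z^2e^{\theta|Z|}\big]\le D+5se^{l/2}.
\]
It follows that
\[
P_i(y)^{1-s}\delta_i(y)\le P_i(y)D+sl^2e^{-7l/8}+5s\le P_i(y)D+6s .
\]
Summing $P_i(y)D$ over $y$ gives $I(X_S;\sB|X_{S^c})$ under $P_i$. Take $U$ to be the uniform index $i$, and choose the best $S$. Then \eqref{eq:cq} gives $\log\Pc\le-ns(\Delta-6|\X|s)$. Finally put $s=\min\{\Delta,1\}/(12|\X|)$.
\end{proof}

\section{A lower bound on the error probability for MACs with quantum inputs}\label{sec:6}
The preceding proof conditions on input letters, and this operation is unavailable for entangled inputs. We instead remove one channel use at a time. Each removal reweights the input by an operator close to the identity. Such an operator is separable across the senders, as is familiar from \cite{ZHSL}. So the reweighted input is a mixture of product inputs, and the mixing costs only a term of higher order.

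\begin{theo}\label{theo:4}
For every $\N$ there are constants $c,s_0>0$ such that every code in Setting 3 satisfies
\begin{equation}\label{eq:ea}
\log\Pc\le-s(\log M-n\Cs)+c\,n\,s^2\log^2(1/s)\qquad(0<s\le s_0).
\end{equation}
Consequently, there is $c'>0$ depending only on $\N$ such that, if $\log M\ge n(\Cs+\Delta)$ with $0<\Delta\le1/2$, then
\begin{equation}\label{eq:ea2}
\Pc\le\exp\big(-c'n\Delta^2/\log^2(1/\Delta)\big).
\end{equation}
\end{theo}

Throughout this section, $L=\log(1/s)$ and $s$ is sufficiently small. This smallness condition and all implied constants depend only on $\N$. Identity maps on reference systems are omitted.

The next lemma is a weighted form of the completely bounded norm estimates used for one sender in \cite{DJKR,GW,CMW}. The weight lets us charge only $I(\pi)$ for a prescribed input $\pi$.

\begin{lem}\label{lem:4}
For every state $\pi$ on $\sA$ there are a state $\sigma$ on $\sB$ and a Hermitian $G$ on $\sA$, with
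\[
\|G\|_\infty=O(L),\qquad\Tr[\pi G]\le I(\pi)+O(sL),
\]
such that, for every system $\sC$ and every $Y\ge0$ on $\sC\sA$,
\begin{equation}\label{eq:step}
\|\sigma^{-s/2}\N(Y)\sigma^{-s/2}\|_\alpha\le e^{O(s^2L^2)}\,\|\Tr_\sA[Ye^{sG}]\|_\alpha .
\end{equation}
\end{lem}
\begin{proof}
Restrict the output spaces so that $\N(I)>0$ and $\N^c(I)>0$. Put $\bar\pi=(1-s)\pi+sI/\dim\sA$, $\sigma=\N(\bar\pi)$, and
\[
G=-\log\bar\pi-\N^\dagger(\log\sigma)+(\N^c)^\dagger(\log\N^c(\bar\pi)).
\]
All three logarithms have norm $O(L)$, and $\Tr[\bar\pi G]=I(\bar\pi)$. The bound on $\Tr[\pi G]$ follows from Fannes' continuity bound for the entropy.

Define the completely positive map $\Gamma(Y)=\sigma^{-s/2}\N(e^{-sG/2}Ye^{-sG/2})\sigma^{-s/2}$. Inequality \eqref{eq:step} is equivalent to
\begin{equation}\label{eq:step2}
\|\Gamma(Y)\|_\alpha\le e^{O(s^2L^2)}\|Y_\sC\|_\alpha\qquad\text{for all }Y\ge0 .
\end{equation}

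First let $Y=\psi$ be a pure state on $\sA'\sA$, with $\sA'\cong\sA$ and $\psi_\sA=p$. In a fixed dimension, uniformly over nonzero $Z\ge0$,
\begin{equation}\label{eq:exp}
\log\|Z\|_\alpha=\log\Tr Z-sH(Z/\Tr Z)+O(s^2),
\end{equation}
because $t\log^2t$ is bounded on $[0,1]$. Expanding $\sigma^{-s/2}$ and $e^{-sG/2}$ gives
\[
\log\Tr\,\Gamma(\psi)=-s\,\Tr[\N(p)\log\sigma]-s\,\Tr[pG]+O(s^2L^2).
\]
The normalization of $\Gamma(\psi)$ is within $O(sL)$ of $\N(\psi)$ in trace norm. By Fannes' bound, its entropy is $H(\N^c(p))+O(sL^2)$. Applying \eqref{eq:exp} twice, we get
\begin{align*}
\log\frac{\|\Gamma(\psi)\|_\alpha}{\|\psi_{\sA'}\|_\alpha}
&=s\big\{H(p)-H(\N^c(p))-\Tr[\N(p)\log\sigma]-\Tr[pG]\big\}+O(s^2L^2)\\
&=s\big\{D(\N^c(p)\|\N^c(\bar\pi))-D(p\|\bar\pi)\big\}+O(s^2L^2).
\end{align*}
The expression in braces is nonpositive by data processing. By homogeneity, \eqref{eq:step2} holds for all rank-one $Y\ge0$ on $\sA'\sA$.

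For general $Y$, put $\xi=Y_\sC^{(\alpha-1)/2}\,Y\,Y_\sC^{(\alpha-1)/2}$. Then $\xi_\sC=Y_\sC^\alpha$ and $Y=\xi_\sC^{-s/2}\xi\,\xi_\sC^{-s/2}$. The operator $\xi$ is obtained from a purification $\varphi$ of $\xi_\sA$ by a channel from $\sA'$ to $\sC$. This channel maps the pair $(\Gamma(\varphi),\varphi_{\sA'}\otimes I)$ to $(\Gamma(\xi),\xi_\sC\otimes I)$. Data processing therefore gives $\|\Gamma(Y)\|_\alpha\le\|\Gamma(\psi)\|_\alpha$ for the rank-one operator $\psi=\varphi_{\sA'}^{-s/2}\varphi\,\varphi_{\sA'}^{-s/2}$. Since $\|\psi_{\sA'}\|_\alpha^\alpha=\Tr\,\xi=\|Y_\sC\|_\alpha^\alpha$, inequality \eqref{eq:step2} follows.
\end{proof}

For $X\ge0$ on $\sR\sA^n$, where $\sR$ is any reference system, define
\[
\Phi_n(X)=\inf_\sigma\|\sigma^{-s/2}\N^{\otimes n}(X)\sigma^{-s/2}\|_\alpha ,
\]
the infimum being over invertible states on $\sB^n$. For operators $X^u\ge0$ and a probability vector $(t_u)$ with positive entries,
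\begin{equation}\label{eq:mix}
\Phi_n\Big(\sum_uX^u\Big)\le\sum_ut_u^{-s}\,\Phi_n(X^u).
\end{equation}
To see this, take $\sigma=\sum_ut_u\sigma_u$. Then $\sigma^{-s}\le t_u^{-s}\sigma_u^{-s}$ by operator monotonicity. Now use the triangle inequality and $\|\sigma^{-s/2}Z\sigma^{-s/2}\|_\alpha=\|Z^{1/2}\sigma^{-s}Z^{1/2}\|_\alpha$.

\begin{lem}\label{lem:5}
There is $\kappa=\exp(s\Cs+O(s^2L^2))$ such that
\[
\Phi_n(X)\le\kappa^n\|X_\sR\|_\alpha
\]
for every $n$ and every $X=\bigotimes_kX_k$, where $X_k\ge0$ acts on $\sR_k\sA_k^n$ and $\sR=\sR_1\cdots\sR_K$.
\end{lem}
\begin{proof}
The case $n=0$ is an equality. For the induction step, normalize $\|X_\sR\|_\alpha=1$. Define a state $\pi$ on the last copy of $\sA$ by
\[
\Tr[\pi Z]=\Tr[X(X_\sR^{\alpha-1}\otimes Z)].
\]
It is a product state across the senders, so $I(\pi)\le\Cs$. Take $\sigma$ and $G$ from Lemma \ref{lem:4}. Restrict the infimum in $\Phi_n$ to states $\sigma'\otimes\sigma$, and apply \eqref{eq:step} with $\sC=\sR\sB^{n-1}$. Writing $\Tr_{\rm last}$ for the trace over the last copy of $\sA$, we obtain
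\begin{equation}\label{eq:rec}
\Phi_n(X)\le e^{O(s^2L^2)}\,\Phi_{n-1}(\Tr_{\rm last}[Xe^{sG}]).
\end{equation}

On each $\sA_k$, fix once and for all a POVM whose elements form a basis of the Hermitian operators. Let $F_1,\dots,F_b$ be the elements of their tensor product. Write $e^{sG}-I=\sum_uz_uF_u$, where $|z_u|\le q=O(sL)$. Then
\[
e^{sG}=\sum_{u=0}^bZ_u,\qquad Z_0=(1-q)I,\qquad Z_u=(q+z_u)F_u\quad(u\ge1).
\]
Each $Z_u$ is a product operator with $0\le Z_u\le I$. Hence $X^u=\Tr_{\rm last}[XZ_u]$ is again positive semidefinite and a product across the senders, and $X^u_\sR\le X_\sR$. Since $\alpha\le2$,
\[
\|X^u_\sR\|_\alpha^\alpha\le\Tr[X^u_\sR X_\sR^{\alpha-1}]=\Tr[\pi Z_u].
\]
Put $t_u=\Tr[\pi Z_u]/\Tr[\pi e^{sG}]$. Terms with $t_u=0$ have $X^u=0$ and are discarded. By \eqref{eq:mix} and the induction hypothesis,
\begin{equation}\label{eq:rec2}
\Phi_{n-1}\Big(\sum_uX^u\Big)\le\kappa^{n-1}\big(\Tr[\pi e^{sG}]\big)^{1-s}\sum_ut_u^{1-2s}.
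\end{equation}

By Lemma \ref{lem:4}, the middle factor is at most $\exp(s\Cs+O(s^2L^2))$. For the last factor, we have $t_0=1-O(sL)$ and $t_u=O(sL)$ for $u\ge1$, and $b$ is fixed. Thus
\[
\sum_ut_u^{1-2s}\le1+2s\sum_ut_u^{1-2s}\log(1/t_u)=1+O(s^2L^2).
\]
None of these constants depends on $n$, $X$ or $\kappa$. So \eqref{eq:rec} and \eqref{eq:rec2} close the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:4}]
Let $\sR_k$ consist of $\sD_k$ and a register for $m_k$, and put
\[
\xi=\bigotimes_k\frac1{M_k}\sum_{m_k}|m_k\rangle\langle m_k|\otimes\xi_k^{m_k}.
\]
The test $\sum_m|m\rangle\langle m|\otimes Y_m$ accepts $\N^{\otimes n}(\xi)$ with probability $\Pc$. For every state $\sigma$ on $\sB^n$, it accepts $\xi_\sR\otimes\sigma$ with probability $1/M$. By \eqref{eq:dp},
\[
\Pc\le M^{-s}\,\Phi_n(X),\qquad X=\xi_\sR^{-s/2}\,\xi\,\xi_\sR^{-s/2}.
\]
This $X$ is a product across the senders, and $\|X_\sR\|_\alpha=1$. Lemma \ref{lem:5} gives \eqref{eq:ea}.

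For \eqref{eq:ea2}, take $s=\gamma\Delta/\log^2(1/\Delta)$. If the constant $\gamma>0$ is small enough, then $s\le s_0$ and $cs\log^2(1/s)\le\Delta/2$ for all $0<\Delta\le1/2$.
\end{proof}

\begin{cor}\label{cor:3}
In Setting 3, the sum capacity and the exponential strong converse above it are unchanged if the senders additionally share an arbitrary state of $o(n)$ qubits among themselves.
\end{cor}
\begin{proof}
Such a state is at most $e^{o(n)}$ times the maximally mixed state, which the senders can prepare locally. Since $\Pc$ is a positive linear function of this state, the right side of \eqref{eq:ea} increases by only $o(n)$.
\end{proof}

\section{Concluding Remarks}\label{sec:7}
Replacing the sum of alternatives in \eqref{eq:kn} by an ordered product gave the exact strong converse exponent for distributed compression with quantum side information, and hence for covariant MACs. For general channels, we proved exponential decay outside the classical-quantum capacity region and above the entanglement-assisted sum capacity.

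Three questions remain. We have not determined the exact exponent of a MAC without covariance. We do not know whether the logarithm in \eqref{eq:ea2} is necessary. Finally, for general quantum inputs, Theorem \ref{theo:4} covers neither the other faces of the assisted capacity region nor the unassisted region. Lemma \ref{lem:4} relies on the single-letter form of \eqref{eq:cs}, whereas the general formulas for those regions are regularized.

\begin{thebibliography}{99}
\small
\bibitem{Dueck} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' J. Combin. Inform. System Sci., vol.~6, 1981.
\bibitem{Ahl} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' J. Combin. Inform. System Sci., vol.~7, 1982.
\bibitem{AC} R. Ahlswede and N. Cai, ``A strong converse theorem for quantum multiple access channels,'' Electron. Notes Discrete Math., vol.~21, 2005.
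\bibitem{KN15} T. Kubo and H. Nagaoka, ``A fundamental inequality for lower-bounding the error probability for classical and quantum multiple access channels and its applications,'' arXiv preprint, March 2015.
\bibitem{KN26} T. Kubo and H. Nagaoka, ``Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels,'' arXiv:2611.07462.
\bibitem{OH} Y. Oohama and T. S. Han, ``Universal coding for the Slepian--Wolf data compression system and the strong converse theorem,'' IEEE Trans. Inf. Theory, vol.~40, 1994.
\bibitem{CHDH} H.-C. Cheng, E. P. Hanson, N. Datta and M.-H. Hsieh, ``Non-asymptotic classical data compression with quantum side information,'' IEEE Trans. Inf. Theory, vol.~67, 2021.
\bibitem{Kosut} O. Kosut, ``A second-order converse bound for the multiple-access channel via wringing dependence,'' IEEE Trans. Inf. Theory, vol.~68, 2022.
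\bibitem{GW} M. K. Gupta and M. M. Wilde, ``Multiplicativity of completely bounded $p$-norms implies a strong converse for entanglement-assisted capacity,'' Commun. Math. Phys., vol.~334, 2015.
\bibitem{CT} H.-C. Cheng and M. Tomamichel, ``No information transmission through quantum channels above capacity,'' arXiv:2609.08998.
\bibitem{BT} S. Beigi and M. Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771.
\bibitem{HDW} M.-H. Hsieh, I. Devetak and A. Winter, ``Entanglement-assisted capacity of quantum multiple-access channels,'' IEEE Trans. Inf. Theory, vol.~54, 2008.
\bibitem{Shi} H. Shi, M.-H. Hsieh, S. Guha, Z. Zhang and Q. Zhuang, ``Entanglement-assisted capacity regions and protocol designs for quantum multiple-access channels,'' npj Quantum Inf., vol.~7, 2021.
\bibitem{Pisier} G. Pisier, Non-commutative Vector Valued $L_p$-Spaces and Completely $p$-Summing Maps, Ast\'erisque, vol.~247, 1998.
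\bibitem{DJKR} I. Devetak, M. Junge, C. King and M. B. Ruskai, ``Multiplicativity of completely bounded $p$-norms implies a new additivity result,'' Commun. Math. Phys., vol.~266, 2006.
\bibitem{FKRV} O. Fawzi, J. Kochanowski, C. Rouz\'e and T. Van Himbeeck, ``Additivity and chain rules for quantum entropies via multi-index Schatten norms,'' arXiv preprint, 2025.
\bibitem{Beigi} S. Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' J. Math. Phys., vol.~54, 2013.
\bibitem{Hay} M. Hayashi, ``Universal coding for classical-quantum channel,'' Commun. Math. Phys., vol.~289, 2009.
\bibitem{HT} M. Hayashi and M. Tomamichel, ``Correlation detection and an operational interpretation of the R\'enyi mutual information,'' J. Math. Phys., vol.~57, 2016.
\bibitem{OB} A. Oufkir and M. Berta, ``Quantum channel coding: Approximation algorithms and strong converse exponents,'' arXiv preprint, 2024.
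\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' Found. Comput. Math., vol.~12, 2012.
\bibitem{MW} W. Matthews and S. Wehner, ``Finite blocklength converse bounds for quantum channels,'' IEEE Trans. Inf. Theory, vol.~60, 2014.
\bibitem{Winter} A. Winter, ``The capacity of the quantum multiple-access channel,'' IEEE Trans. Inf. Theory, vol.~47, 2001.
\bibitem{DK} G. Dueck and J. K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' IEEE Trans. Inf. Theory, vol.~25, 1979.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' Ann. Statist., vol.~37, 2009.
\bibitem{ZHSL} K. \.Zyczkowski, P. Horodecki, A. Sanpera and M. Lewenstein, ``Volume of the set of separable states,'' Phys. Rev. A, vol.~58, 1998.
\bibitem{CMW} T. Cooney, M. Mosonyi and M. M. Wilde, ``Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication,'' Commun. Math. Phys., vol.~344, 2016.
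\end{thebibliography}
\end{document}
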